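# Collective Regret without a Global Clock: Adaptivity, Randomization, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far adaptive guarantees for multi-agent online learning extend to *collective* regret, where all the losses of a time slot are evaluated at the action of one reference agent. Hsieh, Iutzeler, Malick and Mertikopoulos (2022) obtained data- and delay-dependent bounds when each loss is evaluated at its owner's action, and left the collective case open. We show that their guarantee does not extend, and we find the optimal rates. Suppose that $M$ agents act for $T$ slots with delays at most $\tau$, and that the squared norms of the observed gradients sum to at most $V$ in expectation. With a global clock, the optimal dimension-free regret is of order $\sqrt{\tau MV}$. Without one, it is larger by a factor of order $(MT/V)^{1/4}$ for deterministic algorithms and $\sqrt{\log\log(MT/V)}$ for randomized algorithms. Both lower bounds already hold for two agents whose clocks may differ by one tick. We also give a randomized method that needs no knowledge of $T$, $V$, $\tau$ or $M$, and we show that its dependence on the maximum delay is unavoidable.

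## 1. Introduction

In distributed online optimization, a network of agents minimizes a stream of global losses, each of which is a sum of local terms. An agent queries only its own term, but its action is judged on the whole sum. This is the natural criterion in problems such as distributed estimation, where the output of any node should serve the entire network.

Hsieh et al. (2022) study such networks with delayed feedback and no global clock. They distinguish the *effective* regret, which charges each local loss at its owner's action, from the *collective* regret just described. For the former, their AdaDelay–Dist method guarantees $O(\sqrt{\Lambda_T})$ regret up to a term independent of the horizon. Here the cumulative lag $\Lambda_T$ depends on the gradients and delays actually observed. For the latter, they prove only bounds in terms of the Lipschitz constant. Their paper ends by asking for a fully adaptive method in the collective case (Appendix D.2).

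**Contributions in the context of related work.** Our answer has three parts.

The first concerns **adaptivity to the data**. In Section 3, we prove that no clock-free algorithm has a dimension-free collective regret bound of the form $A\sqrt{\Lambda_T}+B$, even if $A$ and $B$ depend on the maximum delay and the number of agents. While the observed gradients have bounded total energy, deterministic algorithms can be forced to incur regret $\Omega(T^{1/4})$. Randomized algorithms can be forced to incur $\Omega(\sqrt{\log\log T})$. The deterministic bound combines the shifting argument of Lundelius and Lynch (1984) with the obstruction that Gofer (2014) found for switching costs. The randomized bound is our main result. It limits how quickly a network can safely begin to act on new information.

The second concerns **randomization**. In Section 4, we match both lower bounds. The randomized method plays a randomly delayed point of a common trajectory, with a delay distribution whose tails are doubly exponential. Randomization thus gives a polynomial improvement even though the losses are convex. This is possible because replacing a random action by its mean also changes where the gradient is observed.

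The third concerns **adaptivity to delays**. Our method can adapt to the realized maximum delay. However, no method can replace this maximum by the finer information in $\Lambda_T$, even with a global clock.

## 2. A Framework for Data-Dependent Collective Regret

We use the model of Hsieh et al. (2022, Section 6.3), with the radius and the Lipschitz constant normalized to one.

### 2.1 Problem Setup

Let $\mathcal X$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$. In each slot $t=1,\dots,T$, between $1$ and $M$ agents are active. An *activation* is a pair $e=(i,t)$ such that agent $i$ is active in slot $t$. There are at most $N=MT$ activations.

At activation $e$, the agent plays $x_e\in\mathcal X$. Its loss $f_e:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and comes with a measurable subgradient selection $\nabla f_e$. The feedback is $g_e=\nabla f_e(x_e)$. One active agent in each slot is the *reference*, and $y_e$ denotes its action in the slot of $e$. The collective regret is

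$$
\operatorname{Reg}_T(u)=\sum_e\big[f_e(y_e)-f_e(u)\big].
$$

**The delay model.** Every activation produces a message containing $g_e$ and any other information held by its agent. Let $\mathcal E_t$ be the set of activations in slots up to $t$. For $e$ in slot $t$, let $S_e$ be the set of activations whose messages the agent has received. The maximum delay is at most $\tau$ if

$$
\mathcal E_{t-\tau-1}\subseteq S_e\subseteq\mathcal E_{t-1}.
$$

Throughout, $\tau\ge1$ and $M\ge2$.

**Algorithms and instances.** In a *clock-free* algorithm, an action may depend on the agent's identity, on its ordered history of activations and received messages, and on random bits, which may be shared. An agent is not told the slot, the other active agents, or the reference. With a *global clock*, it is also told the slot.

An instance specifies the activations, deliveries, references, losses and comparator. It may be random, but it is independent of the algorithm's random bits.

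### 2.2 Main Challenge: Losses Are Charged Where They Are Not Observed

Two distinct activations are *concurrent* if neither has received the other's message. The *energy* and the *cumulative lag* are

$$
V_T=\sum_e\|g_e\|^2,\qquad
\Lambda_T=V_T+2\sum_{\{e,e'\}\text{ concurrent}}\|g_e\|\,\|g_{e'}\|.
$$

Concurrent activations are at most $\tau$ slots apart, so

$$
\Lambda_T\le(2\tau+1)MV_T.\tag{1}
$$

Both quantities involve gradients at $x_e$, whereas the regret involves losses at $y_e$. A loss can be flat at the first point and steep just beyond it. With a clock, the agents can arrange that $x_e=y_e$. Without one, they cannot agree on when to move.

To measure the cost of this disagreement, take $\mathcal X$ to be the unit ball and define

$$
\mathcal R=\sup_{d}\ \inf_{\text{algorithm}}\ \sup_{\text{instance}:\ \mathbb EV_T\le V}\ \mathbb E\operatorname{Reg}_T(u).
$$

The algorithm may know $T$, $V$, $\tau$ and $M$. We write $\mathcal R^{\rm clock}$ for algorithms with a global clock, and $\mathcal R^{\rm rand}$ and $\mathcal R^{\rm det}$ for randomized and deterministic clock-free algorithms. For $x\ge1$, let $\operatorname{llog}x=\log_2\log_2(4x)\ge1$.

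**Theorem 1.** *Let $2\tau M\le V\le N$. Up to universal constant factors,*

$$
\mathcal R^{\rm clock}\asymp\sqrt{\tau MV},\qquad
\mathcal R^{\rm rand}\asymp\sqrt{\tau MV\operatorname{llog}(N/V)},\qquad
\mathcal R^{\rm det}\asymp\sqrt{\tau MV}\,(N/V)^{1/4}.
$$

At $V=N$, all three rates equal the worst-case rate $M\sqrt{\tau T}$ of Hsieh et al.

The theorem answers their question negatively. By (1) and Jensen's inequality, a guarantee $\mathbb E\operatorname{Reg}_T\le A\,\mathbb E\sqrt{\Lambda_T}+B$ would imply $\mathcal R^{\rm rand}\le A\sqrt{(2\tau+1)MV}+B$. If $A$ and $B$ depend only on $\tau$ and $M$, this fails for $V=\sqrt T$ and large $T$.

## 3. The Limits of Adaptivity

In this section we prove the lower bounds of Theorem 1, and then turn to adaptivity to delays. In Sections 3.1–3.3 we assume $2\tau M\le V\le N$.

### 3.1 Two Indistinguishable Schedules

Set $\sigma=\lceil\tau/2\rceil$, $m=\lfloor M/2\rfloor$ and $b=\sigma m$. We use two groups of $m$ agents, working in *stages* $p=0,1,2,\dots$. In stage $p$, every agent of group $p\bmod2$ is active for $\sigma$ consecutive slots, which we call the *positions* of the stage. A stage thus has $b$ activations.

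Throughout stage $p$, its agents hold exactly the messages of stages $0,\dots,p-2$. New messages are delivered just before the stage begins, in one fixed order that respects the order of the stages. In particular, the ordering assumptions of Hsieh et al. hold.

Divide time into periods of $\sigma$ slots. We assign stages to successive periods in one of two ways:

$$
\text{aligned: }\{0,1\},\{2,3\},\{4,5\},\dots
\qquad
\text{shifted: }\{0\},\{1,2\},\{3,4\},\dots
$$

The instance chooses the schedule by a fair coin. Independently, it chooses one of the $2m$ agents uniformly as the reference for the whole run. Stage $0$ will have zero losses, so any active agent can stand in during the first shifted period.

Once started, every agent is active in every slot and can count elapsed time exactly. The only uncertainty about time is whether the second group started $\sigma$ slots late.

For an integer $1\le K\le N/V$, set $n=\lfloor T/(2K\sigma)\rfloor$. Since $N/V\le T/(2\tau)$, we have $n\ge1$. Using $M/3\le m\le M/2$ and $b\ge\tau M/6$, we obtain

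$$
\frac N{12}\le nKb\le\frac N4,\qquad Kb\sqrt n\ge\sqrt{\frac{K\tau MN}{72}}.\tag{2}
$$

Only stages $1,\dots,2nK$ will have nonzero losses. They lie in the first $nK+1$ periods, which fit within the horizon.

**Lemma 2.** *Both schedules have maximum delay at most $\tau$. Suppose the losses are assigned by stage, agent and position, independently of the schedule and the reference. Then the actions of a clock-free algorithm, indexed in the same way, do not depend on these two choices. A loss of stage $p\ge1$ is charged at the action, in the same position, of a uniformly random agent of stage $p-1$, $p$ or $p+1$, with respective probabilities $\frac14,\frac12,\frac14$.*

*Proof.* In both schedules, stage $p-2$ ends before stage $p$ begins, so the deliveries are feasible. An earlier activation that is missing in stage $p$ lies in the same period or the preceding one. It is therefore at most $2\sigma-1\le\tau$ slots old.

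By induction on the stages, every local history is the same in the two schedules. Finally, the reference belongs to the group of stage $p$ with probability $\frac12$. Otherwise it belongs to the stage that shares a period with $p$, which is $p-1$ in one schedule and $p+1$ in the other. ∎

### 3.2 Deterministic Algorithms

Against a deterministic algorithm, we can put a kink next to every action without changing the feedback. By Lemma 2, the agents then pay for all their movement.

**Theorem 3.** *For every deterministic clock-free algorithm on $[-1,1]$, there is an instance with $V_T\le V$ and*

$$
\operatorname{Reg}_T(u)\ge\tfrac1{140}\sqrt{\tau MV}\,(N/V)^{1/4}.
$$

*Proof.* Set $K=\lfloor\sqrt{N/V}\rfloor$ and $\varepsilon=\frac18\sqrt{V/N}$, so that $K\varepsilon\le\frac18$. Split stages $1,\dots,nK$ into $n$ epochs of $K$ stages. Draw independent uniform signs $\xi_1,\dots,\xi_n$, and give every activation of epoch $j$ the loss $\varepsilon\xi_jx$.

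Let $x_e$ be the resulting actions, let $\bar x_p$ be their average over stage $p$, and put $\rho_p=|\bar x_{p+1}-\bar x_p|$. Choose $u\in\{-1,1\}$ with $u\sum_j\xi_j=-|\sum_j\xi_j|$. For a small $\zeta>0$, add to each loss of stages $1,\dots,nK+1$ the hinge

$$
\tfrac12\big(-u(x-x_e)-\zeta\big)_+.
$$

The hinge vanishes at $u$ and in a neighborhood of $x_e$. Hence the run is unchanged and $V_T\le N\varepsilon^2\le V$. The losses remain $1$-Lipschitz.

*The hinges.* Average over the schedule and the reference. By Lemma 2 and Jensen's inequality, the hinges of stage $p$ charged at stage $p'=p\pm1$ contribute at least

$$
\tfrac b8\big[(-u(\bar x_{p'}-\bar x_p))_+-\zeta\big].
$$

Adding the two directions for each pair of consecutive stages, the hinges contribute at least $\frac b8\sum_{p=1}^{nK}\rho_p-\zeta N$.

*The linear terms.* Let epoch $j$ begin at stage $p_0$. Its linear losses are charged at stages $p_0-1,\dots,p_0+K$, with total weight $Kb$. The averages $\bar x_{p_0-1}$ and $\bar x_{p_0}$ are independent of $\xi_j$. Each of the other averages is within $\sum_{p=p_0}^{p_0+K-1}\rho_p$ of $\bar x_{p_0}$. The linear terms therefore contribute expected regret at least

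$$
Kb\varepsilon\,\mathbb E\Big|\sum_j\xi_j\Big|-Kb\varepsilon\sum_{p=1}^{nK}\mathbb E\rho_p.
$$

Since $K\varepsilon\le\frac18$, the hinges cover the negative term. Khintchine's inequality $\mathbb E|\sum_j\xi_j|\ge\sqrt{n/2}$ and (2) now give

$$
\mathbb E\operatorname{Reg}_T(u)\ge\tfrac1{96}\sqrt{K\tau MV}-\zeta N.
$$

To conclude, use $K\ge\frac12\sqrt{N/V}$, take $\zeta$ small, and fix an outcome whose regret is at least the mean. ∎

### 3.3 Randomized Algorithms

A randomized agent may step on a hinge and observe a large gradient, which uses up the adversary's energy budget. To prevent this, we exploit a direction that the agents have only just discovered.

Let $\mu_k$ be their average progress along this direction in the $k$-th stage after it appears. A hinge at $\mu_k/2$ needs slope proportional to $1/\mu_k$ to cause a fixed amount of regret. If we give it to the preceding stage, it is observed with probability at most $2\mu_{k-1}/\mu_k$. Its energy cost is thus at most proportional to $\mu_{k-1}/\mu_k^3$. So the agents are exposed whenever $\mu_k$ is much larger than $\mu_{k-1}^{1/3}$. To stay safe, they need a doubly logarithmic number of stages to react.

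**Theorem 4.** *For every randomized clock-free algorithm on the unit ball of a suitable dimension $d=O(T^6)$, there is an instance with $\mathbb EV_T\le V$ and*

$$
\mathbb E\operatorname{Reg}_T(u)\ge\tfrac1{170}\sqrt{\tau MV\operatorname{llog}(N/V)}.
$$

*This holds even if each message reveals the whole function $f_e$.*

*Proof.* Let $K\ge1$ be the largest integer with $(2K)^{4^{K-1}}\le2\sqrt{N/V}$. Then $K\le\sqrt{N/V}$, so (2) applies. By maximality,

$$
\log_2(4N/V)<2\cdot4^K\log_2(2K+2)\le2^{3K+1},
$$

and hence $\operatorname{llog}(N/V)\le4K$. Set

$$
\varepsilon=\tfrac15\sqrt{V/N},\qquad\theta_k=(2K)^{-4^{K-k}}\quad(0\le k\le K).
$$

These parameters satisfy

$$
\theta_{k-1}=\theta_k^4,\qquad\theta_k\le\frac1{2K},\qquad\varepsilon\le\theta_1.\tag{3}
$$

Take $n$ disjoint blocks of $D=\lceil n/\theta_0^2\rceil$ coordinates. Since $1/\theta_0\le16(N/V)^2\le16T^2$, the dimension is $O(T^6)$. Independently for each $j$, let $w_j$ be a uniformly random basis vector of block $j$.

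Split stages $1,\dots,n(K+1)$ into $n$ epochs of $K+1$ stages. We define the losses one epoch at a time. Within epoch $j$, label the stages $0,\dots,K$, and give the label $-1$ to the stage just before the epoch.

*The trial run.* Keep the losses already defined for earlier epochs. Give stages $0,\dots,K-1$ the loss $-\varepsilon\langle w_j,x\rangle$, and give stage $K$ the zero loss. In this trial run, define

$$
\mu_k=\frac{\sqrt n}{b}\sum_{e\in\text{stage }k}\mathbb E\,\langle w_j,x_e\rangle_+.
$$

The expectation is over all the directions and all the algorithm's random bits, so $\mu_k$ is a deterministic number.

The actions of stages $-1$, $0$ and $1$ are independent of $w_j$. For any fixed $x$ in the unit ball, Cauchy–Schwarz gives $\mathbb E\langle w_j,x\rangle_+\le1/\sqrt D$. Therefore

$$
\mu_{-1},\ \mu_0,\ \mu_1\le\sqrt{n/D}\le\theta_0.\tag{4}
$$

Call the epoch *slow* if $\mu_k\le\theta_k$ for all $0\le k\le K$, and *fast* otherwise. The comparator will be

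$$
u=\frac1{\sqrt n}\sum_{j\text{ slow}}w_j,
$$

which lies in the unit ball.

*Slow epochs.* We keep the trial losses. The comparator's loss is $-\varepsilon/\sqrt n$ on each of the $Kb$ linear functions, while every $\mu_k$ is at most $\frac12$. By Lemma 2, the expected regret of the epoch is at least $Kb\varepsilon/(2\sqrt n)$. Its energy is $Kb\varepsilon^2$.

*Fast epochs.* Let $k$ be the first index with $\mu_k>\theta_k$. By (4), $k\ge2$. Keep the trial losses in stages $0,\dots,k-2$. Give each activation of stage $k-1$ the loss

$$
\lambda\Big(\langle w_j,x\rangle-\frac{\theta_k}{2\sqrt n}\Big)_+,
\qquad\lambda=\frac{8K\varepsilon}{\theta_k},
$$

and give stages $k,\dots,K$ the zero loss. By (3), $\lambda\le8K\theta_1/\theta_2=8K\theta_2^3\le1$.

No stage up to $k$ receives a message from a modified stage. The actions of these stages are therefore those of the trial run. Moreover, all the losses of the epoch vanish at $u$.

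The hinges are nonnegative, and they are charged at stage $k$ with probability $\frac14$. Since $(a-c)_+\ge a_+-c$ for $c\ge0$, their expected contribution is at least

$$
\frac{b\lambda}{4\sqrt n}\Big(\mu_k-\frac{\theta_k}2\Big)\ge\frac{Kb\varepsilon}{\sqrt n}.
$$

The linear losses are charged only at stages up to $k-1$, where the progress is at most $\frac12$. They contribute at least $-Kb\varepsilon/(2\sqrt n)$. So the expected regret of the epoch is again at least $Kb\varepsilon/(2\sqrt n)$.

A hinge returns a nonzero subgradient only if $\sqrt n\langle w_j,x_e\rangle\ge\theta_k/2$. By Markov's inequality, the expected number of such activations in stage $k-1$ is at most

$$
\frac{2b\mu_{k-1}}{\theta_k}\le2b\theta_k^3.
$$

The expected energy of the epoch is thus at most

$$
Kb\varepsilon^2+2b\theta_k^3\lambda^2
=Kb\varepsilon^2+128K^2b\varepsilon^2\theta_k
\le65Kb\varepsilon^2.
$$

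*Conclusion.* The case distinctions depend only on deterministic numbers, so the instance is independent of the algorithm's random bits. By (2), we have $\mathbb EV_T\le65N\varepsilon^2/4\le V$ and

$$
\mathbb E\operatorname{Reg}_T(u)\ge\tfrac12Kb\varepsilon\sqrt n\ge\tfrac1{85}\sqrt{K\tau MV}.
$$

The claim follows from $K\ge\frac14\operatorname{llog}(N/V)$. The argument never restricted what a message reveals about its own loss. ∎

Now run the same construction with $K=1$. Every linear loss is then charged at an action independent of its direction, even if the agents are told the schedule. This gives the familiar bound $\mathcal R^{\rm clock}\ge\frac1{85}\sqrt{\tau MV}$ (compare Weinberger and Ordentlich, 2002).

### 3.4 Rare Delays Cost as Much as Frequent Ones

One might hope that a global clock would at least allow $\tau MV_T$ to be replaced by the lag $\Lambda_T$. A simpler version of the last construction rules this out.

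**Proposition 5.** *Let $M=2$ and $T=n\tau$. For every algorithm, even a randomized one with a global clock, there is an instance on a ball of sufficiently large dimension with maximum delay at most $\tau$ such that*

$$
\mathbb E\Lambda_T\le\frac n{8\tau},\qquad\mathbb E\operatorname{Reg}_T(u)\ge\frac{\sqrt n}8.
$$

*In this instance, agent 1 is always active and holds all earlier messages, and agent 2 is active at most $n$ times.*

Letting $n\to\infty$, any guarantee $A\sqrt{\Lambda_T}+B$ must have $A\ge\sqrt{\tau/8}$. This is so although fewer than one message per slot is missing on average.

*Proof.* Use $n$ epochs of $\tau$ slots, with directions $w_j$ drawn from blocks of size $D$ as before. Set $\varepsilon=1/(4\tau)$ and make agent 1 the reference. In the trial run of epoch $j$, only agent 1 is active, with loss $-\varepsilon\langle w_j,x\rangle$. Let $\mu_k=\sqrt n\,\mathbb E\langle w_j,x\rangle_+$ for its action $x$ in the $k$-th slot.

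If every $\mu_k\le\frac12$, keep the trial losses and add $w_j/\sqrt n$ to the comparator. The expected regret of the epoch is at least $1/(8\sqrt n)$.

Otherwise, take the first $k$ with $\mu_k>\frac12$, and set the losses of agent 1 to zero from that slot to the end of the epoch. Activate agent 2 in slot $k$, holding exactly the messages of earlier epochs, with loss $(\langle w_j,x\rangle-1/(4\sqrt n))_+$. The expected regret of the epoch is at least $(\frac14-\frac{\tau\varepsilon}2)/\sqrt n=1/(8\sqrt n)$.

The action of agent 2 is independent of $w_j$, and at most $16n$ of its coordinates reach $1/(4\sqrt n)$. Its gradient is therefore nonzero with probability at most $16n/D$. In that event it adds at most $1+2\tau\varepsilon\le2$ to the lag. Thus, for large $D$,

$$
\mathbb E\Lambda_T\le T\varepsilon^2+\frac{32n^2}D\le\frac n{8\tau}.\qquad∎
$$

## 4. Matching the Lower Bounds with Random Delays

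We first build a trajectory on which all the agents agree. We then bound the cost of their disagreement about where they are on it. In the proofs, we condition on the instance.

### 4.1 Levels and the Common Trajectory

Each message carries the count $c_e=|S_e|$. Given a positive integer $\nu$, the *level* of $e$ is $\ell(e)=\lfloor c_e/\nu\rfloor$.

**Definition 6.** The integer $\nu$ is *valid* for a set $\mathcal E$ of activations if

1. $c_{e'}>c_e-\nu$ whenever $e,e'\in\mathcal E$ and $e'\notin S_e$;
2. every level contains at most $2\nu$ elements of $\mathcal E$.

**Lemma 7.** *Every integer $\nu\ge(2\tau+1)M$ is valid for $\mathcal E_T$.*

*Proof.* Let $e$ lie in slot $t$. If $e'\notin S_e$, then $e'$ lies in slot $t-\tau$ or later. Hence

$$
c_{e'}\ge|\mathcal E_{t-2\tau-1}|\ge|\mathcal E_{t-1}|-2\tau M>c_e-\nu.
$$

Next, let $e'$ and $e$ be an earliest and a latest activation of one level, in slots $s\le t$. The size of the level is at most

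$$
|\mathcal E_t|-|\mathcal E_{s-1}|\le c_e+(\tau+1)M-c_{e'}\le2\nu.\qquad∎
$$

Fix a valid $\nu$, and let $L$ be the last level. The first condition has two consequences. An activation of level $\ell$ holds all the messages of levels up to $\ell-2$. Also, simultaneous activations have levels that differ by at most one.

Let $B_\ell$ be the set of activations of level $\ell$, and let $\bar g_\ell=\sum_{e\in B_\ell}g_e$. Fix $z_0\in\mathcal X$, put $z_\ell=z_0$ for $\ell<0$, and define

$$
z_{\ell+1}=\Pi_{\mathcal X}(z_\ell-\eta_\ell\bar g_\ell),\qquad
\Delta_\ell=\|z_{\ell+1}-z_\ell\|\le\eta_\ell\|\bar g_\ell\|.
$$

The learning rates are positive and non-increasing, and $\eta_\ell$ depends only on the messages of levels up to $\ell$. An activation of level $\ell$ can therefore compute the trajectory up to $z_{\ell-1}$.

Since $\mathcal X$ has diameter at most $2$, the standard analysis of online gradient descent (Zinkevich, 2003) gives, for every $\ell_1\le L$,

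$$
\sum_{\ell=\ell_1}^L\langle\bar g_\ell,z_\ell-u\rangle
\le\frac2{\eta_L}+\frac12\sum_{\ell=\ell_1}^L\eta_\ell\|\bar g_\ell\|^2.\tag{5}
$$

**Proposition 8.** *For $0<V\le N$, we have $\mathcal R^{\rm det}=O(\sqrt{\tau M}\,(NV)^{1/4})$ and $\mathcal R^{\rm clock}=O(\sqrt{\tau MV})$.*

*Proof.* Take $\nu=(2\tau+1)M$ and a constant rate $\eta$, and play $z_{\ell-1}$ at level $\ell$. The reference plays $z_{\ell-2}$, $z_{\ell-1}$ or $z_\ell$, so

$$
f_e(y_e)-f_e(u)\le\langle g_e,z_\ell-u\rangle+\Delta_{\ell-2}+2\Delta_{\ell-1}.
$$

By (5), the regret is at most $2/\eta+7\nu\eta\sum_e\|g_e\|\le2/\eta+7\nu\eta\sqrt{NV_T}$. Optimizing $\eta$ proves the first claim.

With a clock, use the levels $\lfloor(t-1)/\tau\rfloor$ instead. They have size at most $\tau M$, the point $z_{\ell-1}$ is still available, and now $y_e=x_e$. The regret is at most

$$
\frac2\eta+\frac\eta2\sum_\ell\|\bar g_\ell\|^2+\sum_\ell\|\bar g_\ell\|\Delta_{\ell-1}
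\le\frac2\eta+\frac32\eta\tau MV_T.
$$

Optimizing $\eta$ proves the second claim. ∎

### 4.2 Doubly Exponential Random Delays

Let $z(s)$, $s\in\mathbb R$, be the piecewise linear curve with $z(\ell)=z_\ell$. For an integer $K\ge2$, define a probability distribution by

$$
q_j=Z^{-1}2^{-2^{|j-K|}}\qquad(1\le j\le2K-1),
$$

and set $q_j=0$ otherwise. The normalizing constant satisfies $Z\ge\frac12+\frac14+\frac14=1$. Consequently,

$$
\max(q_{j-1},q_j,q_{j+1})\le\sqrt{q_j}\quad(1\le j\le2K-1),\qquad
q_1=q_{2K-1}\le\delta(K):=2^{-2^{K-1}}.\tag{6}
$$

Fix a deterministic non-decreasing sequence of integers $K_\ell\ge2$, with $K_\ell=K_0$ for $\ell<0$. An activation of level $\ell$ draws $J\sim q$ with parameter $K_\ell$, and independently draws $U$ uniformly from $[0,1]$. It uses fresh private randomness for both, and plays

$$
x_e=z(\ell-1-J+U).\tag{RD}
$$

Write

$$
\delta_\ell=\delta(K_\ell),\qquad W_\ell=\sum_{k=\ell-2K_\ell-1}^{\ell-1}\Delta_k^2.
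$$

The next lemma says that any slope which hurts the reference is observed often enough by its owner.

**Lemma 9.** *Let $e$ have level $\ell$, and suppose that its reference also uses the parameter $K_\ell$. If $\alpha>0$ is determined before the slot of $e$, then*

$$
\mathbb E\big[f_e(y_e)-f_e(x_e)\big]\le
\mathbb E\Big[\frac\alpha2\big(\|g_e\|^2+\delta_\ell^2\big)+\frac{W_\ell}{2\alpha}\Big].
$$

*Proof.* Condition on all earlier slots. This fixes $\alpha$ and the parts of the curve used by the two agents. Put $R=\ell-1-J+U$ and $\psi(s)=f_e(z(s))$. The density of $R$ is $q_j$ on the interval $I_j=[\ell-1-j,\ell-j]$. The reference action has the law of $z(R+\iota)$ for some $\iota\in\{-1,0,1\}$, and the case $\iota=0$ is immediate.

The function $\psi$ is Lipschitz. Wherever both $\psi$ and $z$ are differentiable, the subgradient inequality gives $\psi'(s)=\langle\nabla f_e(z(s)),z'(s)\rangle$. For $\iota=1$, Fubini's theorem yields

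$$
\mathbb E[\psi(R+1)-\psi(R)]=\int\psi'(s)\,\mathbb P(s-1\le R\le s)\,ds.
$$

For $s\in I_j$, the probability is at most $\max(q_j,q_{j+1})$. When $1\le j\le2K_\ell-1$, (6) bounds the integrand by

$$
\sqrt{q_j}\,\|\nabla f_e(z(s))\|\,\Delta_{\ell-1-j}
\le\frac\alpha2q_j\|\nabla f_e(z(s))\|^2+\frac{\Delta_{\ell-1-j}^2}{2\alpha}.
$$

Over these intervals, the first term integrates to $\frac\alpha2\mathbb E\|g_e\|^2$. The only other interval that contributes is $I_0$. There the integrand is at most

$$
\delta_\ell\Delta_{\ell-1}\le\frac\alpha2\delta_\ell^2+\frac{\Delta_{\ell-1}^2}{2\alpha}.
$$

The case $\iota=-1$ is symmetric, with $q_{j-1}$ in place of $q_{j+1}$ and $I_{2K_\ell}$ in place of $I_0$. In both cases, the squared lengths used sum to at most $W_\ell$. Taking expectations completes the proof. ∎

We can now state a template bound. Let $v_\ell=\sum_{e\in B_\ell}(\|g_e\|^2+\delta_\ell^2)$.

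**Theorem 10.** *Let $\nu$ be valid, and suppose that*

$$
K_\ell\le2K_k\quad\text{and}\quad\eta_k\le6\eta_\ell
\qquad\text{whenever }\ell-2K_\ell-1\le k\le\ell.\tag{7}
$$

*Then (RD) guarantees*

$$
\mathbb E\operatorname{Reg}_T(u)\le
\mathbb E\Big[\frac2{\eta_L}+250\,\nu\sum_{\ell=0}^LK_\ell\eta_\ell v_\ell\Big]+8\nu(K_L-K_0).
$$

*Proof.* For $e\in B_\ell$, convexity gives

$$
f_e(y_e)-f_e(u)\le
\underbrace{\langle g_e,z_\ell-u\rangle}_{(a)}
+\underbrace{\|g_e\|\,\|x_e-z_\ell\|}_{(b)}
+\underbrace{f_e(y_e)-f_e(x_e)}_{(c)}.
$$

Set $\alpha=\nu K_\ell\eta_{\ell-2}$, which is determined before the slot of $e$.

*Term (a).* Since $\|\bar g_\ell\|^2\le2\nu v_\ell$, (5) bounds the sum of these terms by $2/\eta_L+\nu\sum_\ell\eta_\ell v_\ell$.

*Term (b).* At most $2K_\ell$ segments separate $x_e$ from $z_\ell$. Hence this term is at most

$$
\|g_e\|\sqrt{2K_\ell W_\ell}\le\frac\alpha2\|g_e\|^2+\frac{K_\ell W_\ell}\alpha.
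$$

*Term (c).* If the reference uses a different parameter, then $e$ lies in one of the two levels adjacent to an increase of $(K_\ell)$. There are at most $4\nu(K_L-K_0)$ such activations, and each contributes at most $2$. For all other activations we apply Lemma 9.

Apart from these exceptional contributions, the expected sum of (b) and (c) over $B_\ell$ is at most the expectation of

$$
\alpha v_\ell+\frac{4\nu K_\ell W_\ell}\alpha
\le6\nu K_\ell\eta_\ell v_\ell+48\nu\sum_{k=\ell-2K_\ell-1}^{\ell-1}\eta_kv_k.
$$

Here we used $\Delta_k^2\le2\nu\eta_k^2v_k$ and (7). Again by (7), an index $k$ appears in the last sum for at most $4K_k+1\le5K_k$ values of $\ell$. Summing over the levels gives the coefficient $1+6+240\le250$. ∎

*Remark.* The proof treats the activations separately, and (5) allows any starting level. The same bound therefore holds for the regret due to the activations of level at least $\ell_1$, provided only that they and their references follow (RD).

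### 4.3 Tuning the Learning Rate

To finish the proof of Theorem 1, take $\nu=(2\tau+1)M$ and the constant parameters

$$
K=1+\lceil\operatorname{llog}(N/V)\rceil,\qquad\eta=(\nu KV)^{-1/2}.
$$

Then $N\delta(K)^2\le V$, so $\mathbb E\sum_\ell v_\ell\le2V$. Theorem 10 gives $\mathcal R^{\rm rand}\le502\sqrt{\nu KV}$. Together with Section 3 and Proposition 8, this proves Theorem 1.

An inverse-root-sum policy removes the need to know $T$ and $V$.

**Theorem 11.** *Let $\nu$ be valid, and run (RD) with*

$$
K_\ell=1+\lceil\operatorname{llog}(\ell+1)\rceil,\qquad
A_\ell=\nu K_\ell+\sum_{k\le\ell}v_k,\qquad
\eta_\ell=(\nu K_\ell A_\ell)^{-1/2}.
$$

*Then*

$$
\mathbb E\operatorname{Reg}_T(u)=O\big(\mathbb E\sqrt{\nu V_T\operatorname{llog}N}+\nu\operatorname{llog}N\big).
$$

*Proof.* We first check (7). If $K_\ell\le4$, then $K_\ell\le2K_k$ trivially. If $K_\ell\ge5$, then

$$
\ell+1>2^{2^{K_\ell-2}-2}\ge2(2K_\ell+1).
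$$

In that case $k+1\ge(\ell+1)/2$, which gives $K_k\ge K_\ell-1$.

Every $v_k$ is at most $3\nu$, so

$$
A_\ell-A_k\le\nu K_k+3\nu(4K_k+1)\le15A_k.
$$

Thus $\eta_k\le\sqrt{32}\,\eta_\ell$, and (7) holds.

The inequality $\sum_\ell v_\ell/\sqrt{A_\ell}\le2\sqrt{A_L}$ (Auer et al., 2002) and Theorem 10 now give

$$
\mathbb E\operatorname{Reg}_T(u)\le510\,\mathbb E\sqrt{\nu K_LA_L}.
$$

Finally, $\delta_\ell\le1/(4(\ell+1))$ implies $A_L\le V_T+\nu K_L+\nu$, and $L<N$ implies $K_L\le3\operatorname{llog}N$. ∎

The agents can also learn $\nu$, because its validity can be checked from the messages themselves.

**Proposition 12.** *There is a randomized clock-free algorithm that knows none of $T$, $V$, $\tau$ and $M$, and satisfies*

$$
\mathbb E\operatorname{Reg}_T(u)=
O\Big(\mathbb E\sqrt{\tau MV_T\operatorname{llog}N}+\tau M\big(\operatorname{llog}N+\log(\tau M)\big)\Big).
$$

The proof is deferred to Appendix A.

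## 5. Discussion

### 5.1 Related Work

**Adaptive learning with delays.** Bounds in terms of the lag go back to McMahan and Streeter (2014) and Joulani et al. (2016). Hsieh et al. (2022) obtained them without a clock, and we borrow their use of the count $|S_e|$ as a substitute for time. Later work treats limited communication (van der Hoeven et al., 2022), strongly convex losses (Bao et al., 2025), and optimism under arbitrary delays (Esposito et al., 2026). Gatmiry and Schneider (2024) and Li and Li (2026) study general patterns of available feedback. In these later works, each loss is charged at the action that queried it, so our obstruction does not arise.

**Distributed online optimization.** Collective regret is the usual criterion in this literature, from Hosseini et al. (2013) to the treatment of unknown delays by Qiu et al. (2026). Those works use synchronous rounds. To our knowledge, the rates in Theorem 1 for clock-free algorithms, and the gap between them, are new.

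**Switching costs.** Gofer (2014) showed that regret plus total movement cannot be bounded in terms of the quadratic variation alone. Theorem 3 transfers this obstruction to a problem with no explicit movement cost. Theorem 10 shows that the transfer fails for randomized algorithms.

**Synchronization and randomization.** The two schedules of Section 3.1 follow the shifting technique of Lundelius and Lynch (1984). The link between simultaneous action and common knowledge is due to Halpern and Moses (1990). Varghese and Lynch (1996) randomize over levels of information in the coordinated attack problem. Sampling a uniform point of a segment, so that its gradient measures the change of a nonsmooth function, appears in Zhang et al. (2020) and Cutkosky et al. (2023). The additional ingredient in (RD) is the square-root condition (6), which produces the iterated logarithm.

### 5.2 The Role of Nonsmoothness

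Our lower bounds use nonsmooth losses, as the model of Hsieh et al. allows. This is necessary for the separations in Theorem 1 to grow with $T$.

Indeed, suppose the gradients are $\beta$-Lipschitz. Then

$$
f_e(y_e)-f_e(x_e)\le\|g_e\|\,\|y_e-x_e\|+\frac\beta2\|y_e-x_e\|^2.
$$

The clock-free rule of Proposition 8 satisfies $\sum_e\|y_e-x_e\|^2\le8\nu^2\eta^2V_T$, and the same bound holds for $\sum_e\|x_e-z_{\ell(e)}\|^2$. With $\eta=(\nu V)^{-1/2}$, Cauchy–Schwarz and (5) give regret $O(\sqrt{\tau MV}+\beta\tau M)$.

## 6. Concluding Remarks

We have determined the price of making collective regret depend on the observed gradients. Without a global clock, this price is polynomial for deterministic agents and the square root of an iterated logarithm for randomized agents. Dependence on the maximum delay remains necessary even with a clock.

Two questions remain. The randomized lower bound uses a dimension polynomial in the horizon. This suffices to rule out dimension-free guarantees, but we do not know the optimal randomized rate in fixed dimension. Also, the method of Proposition 12 attaches a list of received messages to each gradient, and it would be useful to achieve the same bound with short messages.

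## Appendix A. Unknown Delays and Number of Agents

*Proof of Proposition 12.* Let each message carry an identifier and the list $S_e$. For a set $\mathcal E$ of activations, let $\nu(\mathcal E)$ be the smallest power of two that is valid for it, with $\nu(\varnothing)=1$. At activation $e$, the agent computes $\nu(S_e)$. It then builds the trajectory of Theorem 11 with this parameter from the messages it holds, and plays (RD).

Validity passes to subsets. Hence $\nu_t=\nu(\mathcal E_t)$ is non-decreasing, and Lemma 7 gives $\nu_T<2(2\tau+1)M$.

Call slot $t$ *regular* if $\nu_{t-\tau-1}=\nu_t$. In a regular slot, every active agent uses $\nu_t$. There are at most $(\tau+1)\log_2\nu_T$ other slots, and together they contribute $O(\tau M\log(\tau M))$ regret.

The regular slots with a given value $\nu_t=\nu$ form an interval $[t_1,t_2]$. This $\nu$ is valid for $\mathcal E_{t_2}$, so the agents active in the interval compute parts of the common trajectory defined from $\mathcal E_{t_2}$. Put

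$$
\ell_1=\big\lfloor|\mathcal E_{t_1-1}|/\nu\big\rfloor+1.
$$

An activation of $\mathcal E_{t_2}$ with level at least $\ell_1$ has $c_e>|\mathcal E_{t_1-1}|$, so it lies in the interval. By the remark after Theorem 10 and the proof of Theorem 11, these activations contribute expected regret

$$
O\big(\mathbb E\sqrt{\nu V_T\operatorname{llog}N}+\nu\operatorname{llog}N\big).
$$

Any other activation in the interval has $c_e<|\mathcal E_{t_1-1}|+\nu$. Its slot $t$ therefore satisfies

$$
|\mathcal E_t|<|\mathcal E_{t_1-1}|+\nu+(\tau+1)M.
$$

So there are at most $\nu+(\tau+1)M$ such activations, and each contributes at most $2$. Summing over the powers of two $\nu\le\nu_T$ proves the claim. ∎
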